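# One snapshot and one extra term: Karhunen–Loève expansions of Matérn fields with unknown correlation length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karhunen–Loève (KL) basis of a Matérn random field depends on the correlation length. If this length is uncertain, one can either recompute the basis for each value or use a fixed reduced basis. We ask how many more terms a fixed basis needs to attain the mean square error of the $N$-term KL expansion for all correlation lengths in a compact interval. On a bounded Lipschitz domain of dimension $d\le 3$, the answer for large $N$ is exactly one, and the basis can be taken from a single, arbitrary snapshot. More precisely, the wrong correlation length increases the $N$-term error by an amount of exact order $\lambda_N N^{-1/d}$, where $\lambda_N$ is the $N$-th KL eigenvalue. No spectral gap is assumed. For $d=4$ a bounded number of extra terms suffices. On the cube, no bounded number suffices if $d\ge6$, or if $d\ge 2$ and the smoothness is uncertain.

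## 1. Introduction

Uncertain coefficients in partial differential equations are often modelled by Matérn fields and discretised by a truncated KL expansion. Among all expansions with $N$ terms, this one has the smallest mean square error. Its basis depends on the correlation length $\ell$, however, and in a hierarchical model $\ell$ changes from sample to sample.

Latz, Eisenberger and Ullmann [9] avoid the resulting sequence of large eigenproblems with a reduced basis, assembled from KL eigenfunctions at several snapshot values of $\ell$. They note in [9, §4.3] that an expansion in such a fixed basis need not be optimal in its number of terms. They also list the eigenfunctions at one fixed parameter as an alternative. In this work we determine how many terms a fixed basis loses. The following example indicates what to expect.

**Example 1.1.** Consider the covariance $\exp(-|x-y|/\ell)$ on $(0,1)$. Its eigenfunctions $\psi_i$ are those of $-\mathrm d^2/\mathrm dx^2$ with Robin parameter $1/\ell$. The Robin eigenvalues satisfy $\mu_i\sim\pi^2i^2$, and $\lambda_i\asymp i^{-2}$. Let $\varphi_j,\mu_j'$ belong to another length $\ell'$. Green's formula gives
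$$(\mu_j'-\mu_i)\langle\psi_i,\varphi_j\rangle=(1/\ell'-1/\ell)\big(\psi_i(0)\varphi_j(0)+\psi_i(1)\varphi_j(1)\big).$$
Hence projecting $\psi_1$ onto $\varphi_1,\dots,\varphi_N$ causes a squared error of order $N^{-3}\asymp\lambda_N/N$.

In this example $\ell$ acts on the eigenfunctions only through the boundary, and the loss is far smaller than the contribution $\lambda_N$ of one KL term. For $d\ge2$ there is no local boundary condition and no control of eigenvalue gaps. Moreover, a boundary effect would normally involve about $N^{1-1/d}$ modes. We prove that for $d\le3$ the loss, summed over all modes, is nevertheless a vanishing fraction of one term.

The closest earlier work is that of Sraj et al. [15]. They expand a parameterised field in the KL basis of a reference length or of the averaged covariance, and compare these choices numerically. Polette et al. [12] use the averaged basis for Bayesian inversion. Kressner et al. [7] give a greedy low-rank approximation whose error is certified a posteriori. To our knowledge, the number of extra terms has not been determined before. Eigenvalue asymptotics [18] and periodic continuation [2] give the order $N\lambda_N$ of the error, whereas we need to resolve a relative difference of order $N^{-1-1/d}$.

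There is a related theory for kriging, where a wrong correlation length is asymptotically harmless [6, 17]. Suitably scaled Matérn measures with different lengths are equivalent for $d\le3$ [19] and singular for $d\ge4$ [1, 11]. We do not use these results.

Several ideas in the proofs come from elsewhere. Lemma 2.6 is the excess risk identity of principal component analysis, see [13]. Lemma 3.1 is a variant of Savaré's half-derivative estimate [14], see also [3]. Testing against inward translates goes back to the proof that self-adjoint Toeplitz operators with nonconstant symbol have no eigenvalues [5]. The comparison of a function of a compression with the compression of that function is familiar from Szegő limit theorems [8]. The main new tool is Proposition 3.2.

The paper is organised as follows. In §2 we set up the problem and state the results. In §3 we study the Fourier transforms of KL eigenfunctions. We prove the upper bound in §4 and the lower bounds in §5. Two auxiliary proofs are in the Appendix.

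## 2. Mathematical framework and main results

### 2.1. Truncation in a fixed basis

**Assumption 2.1.** $D\subset\mathbb R^d$ is a bounded Lipschitz domain. The smoothness $\nu>0$ is fixed, with $\nu\ge1/2$ if $d=1$. Correlation lengths lie in $I=[\underline\ell,\overline\ell]$, where $0<\underline\ell<\overline\ell<\infty$.

Put
$$s=\nu+d/2\ge1,\qquad t=2\nu/\ell^2,\qquad T=(t-\Delta)^{-s}\ \text{ on }\mathbb R^d,\qquad C=1_DT1_D\ \text{ on }L^2(D).$$
The Matérn covariance operator of [9] is a positive multiple of $C$. The factor, which contains the variance, cancels in all our comparisons, so we work with $C$.

Let $(\lambda_j,\psi_j)$ be orthonormal eigenpairs of $C$ in decreasing order. Let $X_N(\ell)$ be the span of $\psi_1,\dots,\psi_N$, and let $P_N$ be the orthogonal projection onto it. Ties may be broken arbitrarily. Primes denote the same objects for a snapshot length $\ell'$.

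**Definition 2.2.** For $\theta\sim\mathrm N(0,C)$ and a subspace $V$ with orthogonal projection $P_V$, let
$$\mathcal E(V,\ell)=\mathbb E\|\theta-P_V\theta\|^2=\operatorname{tr}C(1-P_V).$$
The *excess error* of the snapshot is
$$R_N=\mathcal E(X_N(\ell'),\ell)-\mathcal E(X_N(\ell),\ell)=\operatorname{tr}C(P_N-P_N').$$
We denote by $N_{\rm RB}(N)$ the smallest dimension of a space $V$ such that $\mathcal E(V,\ell)\le\mathcal E(X_N(\ell),\ell)$ for all $\ell\in I$.

### 2.2. Main results

Throughout, $\gamma=\max\{d-3,0\}$.

**Theorem 2.3.** *Let Assumption 2.1 hold.*

*(a) There is $c=c(D,\nu,I)$ such that $R_N\le c\,\lambda_NN^{(\gamma-1)/d}$ for all $N\ge1$ and $\ell,\ell'\in I$.*

*(b) If $d\le3$ and $\ell\ne\ell'$, there is $c'=c'(D,\nu,\ell,\ell')>0$ such that $R_N\ge c'\lambda_NN^{-1/d}$ for all large $N$.*

**Corollary 2.4.** *Let Assumption 2.1 hold and let $d\le3$. There is $N_0=N_0(D,\nu,I)$ such that the following hold for $N\ge N_0$ and all $\ell,\ell'\in I$.*

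*(a) $\mathcal E(X_{N+1}(\ell'),\ell)<\mathcal E(X_N(\ell),\ell)$, and $N_{\rm RB}(N)=N+1$.*

*(b) The Galerkin eigenvalues $\lambda_j^{\rm RB}$ of $C$ on $X_N(\ell')$ satisfy $\sum_{j\le N}|\lambda_j-\lambda_j^{\rm RB}|/\lambda_j\le cN^{-1/d}$.*

*For $d\ge4$ we have $N_{\rm RB}(N)\le N+O(N^{1-4/d})$, again with a single snapshot.*

*Proof.* For $M\ge1$,
$$\mathcal E(X_{N+M}(\ell'),\ell)-\mathcal E(X_N(\ell),\ell)\le R_{N+M}-M\lambda_{N+M}.$$
With Theorem 2.3(a), this gives the inequality in (a) and both upper bounds on $N_{\rm RB}$. A space of dimension at most $N$ that attains the KL error at $\ell'$ is a choice of $X_N(\ell')$. By Theorem 2.3(b) it misses the KL error at any fixed $\ell\neq\ell'$ once $N$ is large. For (b), note that $\lambda_j^{\rm RB}\le\lambda_j$ and $\sum_{j\le N}(\lambda_j-\lambda_j^{\rm RB})=R_N$. ∎

Both the low dimension and the fixed smoothness are needed.

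**Theorem 2.5.** *Let $D=(0,1)^d$ with $d\ge2$, and let $(\nu,\ell)\ne(\nu',\ell')$. Put $d_c=1$ if $\nu\ne\nu'$, and $d_c=5$ otherwise. Let $N^*(N)$ be the smallest dimension of a space that attains the $N$-term KL error for both parameter pairs. Then*
$$\limsup_{N\to\infty}\frac{N^*(N)-N}{N^{\vartheta/d}}=\infty\qquad\text{whenever }0\le\vartheta<d-d_c .$$

Our starting point is the following identity.

**Lemma 2.6.** *Let $O$ be an orthogonal projection of rank $N$, and let $Q=P_N-O$. If $B$ is bounded and commutes with $P_N$, then for all $\mu\in\mathbb R$,*
$$\operatorname{tr}BQ=\operatorname{tr}\big[(B-\mu)(2P_N-1)Q^2\big].$$
*In particular, for $\lambda_{N+1}\le\mu\le\lambda_N$,*
$$\operatorname{tr}CQ=\operatorname{tr}|C-\mu|Q^2=\sum_j|\lambda_j-\mu|\,\|Q\psi_j\|^2.\tag{2.1}$$

*Proof.* With $P=P_N$ we have $\operatorname{tr}Q=0$, $PQP=PQ^2P$ and $P^\perp QP^\perp=-P^\perp Q^2P^\perp$. ∎

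### 2.3. Notation and standard facts

Function spaces are complex, and functions on $D$ are extended by zero. The Fourier transform is unitary, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A function of the frequency also denotes the corresponding Fourier multiplier, and $\Pi_q$ is the multiplier $1_{|\xi|\le q}$. We write $\|\cdot\|$ for the $L^2$ and operator norms, $\|\cdot\|_\varsigma$ for the norm of $H^\varsigma(\mathbb R^d)$, and $\|\cdot\|_{\mathfrak S_r}$ for Schatten norms. In §§3–4, implied constants depend only on $D,\nu,I$.

We use the following standard facts.

- $\lambda_j\asymp j^{-2s/d}$ [18]. This is uniform on $I$, since the operators $C$ are mutually comparable.
- If $\chi$ is smooth and constant outside a compact set, then $[T,\chi]$ is a pseudodifferential operator of order $-2s-1$.
- $C_c^\infty(D)$ is dense in $\widetilde H=\{f\in H^{-s}:\operatorname{supp}f\subset\overline D\}$ [10, Theorem 3.29].
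- There is a single extension operator that is bounded from $H^\varsigma(D)$ to $H^\varsigma(\mathbb R^d)$ for all $\varsigma\ge0$ ([16, Chapter VI] and interpolation).

By the third fact and the Riesz theorem, for each $u\in H^s$ there is a unique $Su\in\widetilde H$ with $TSu=u$ in $D$. It depends only on $u|_D$, and $\|Su\|_{-s}\lesssim\|u\|_s$.

Lipschitz charts provide a finite smooth partition of unity $(\chi_\alpha)$ on $\mathbb R^d$, open cones $\Gamma_\alpha$ and a radius $r_0>0$ with the following properties. The $\chi_\alpha$ are nonnegative, $\chi_0$ vanishes near $\overline D$, and the others have compact support. For $x\in\operatorname{supp}\chi_\alpha$ and $y\in\Gamma_\alpha$ with $|y|\le r_0$,
$$x\in\overline D\ \Rightarrow\ x+y\in D,\qquad x\notin D\ \Rightarrow\ x-y\notin D.\tag{2.2}$$
In each $\Gamma_\alpha$ fix a basis of unit vectors $y_{\alpha1},\dots,y_{\alpha d}$. Choose $c_0\ge2$ such that $|\xi|\ge c_0$ implies $\max_i|\xi\cdot y_{\alpha i}|\ge2$ for every $\alpha$. Let $\rho_\alpha$ be a smooth probability density with compact support in $\Gamma_\alpha\cap\{|y|<1/c_0\}$.

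## 3. Fourier concentration of KL eigenfunctions

### 3.1. A single approximate eigenfunction

We first record that oscillatory data produce little low frequency content under $S$.

**Lemma 3.1.** *For $u\in H^s$ and $q\ge1$ we have $\|\Pi_qSu\|_{-s}^2\lesssim q\,\|u\|_{s-1}\|u\|_s$.*

*Proof.* See the Appendix. ∎

For a wavenumber $k$ define the symbols
$$p=\frac{t+|\xi|^2}{k^2},\qquad b=p^{-s}-1,\qquad\omega=\frac{b^2}{b+2}.$$
Thus $b=k^{2s}T-1$ and $p\asymp\langle\xi\rangle^2/k^2$. Moreover,
$$\omega\asymp p^{-s}\ \ (p\le\tfrac12),\qquad\omega\asymp(1-p)^2\ \ (\tfrac12\le p\le2),\qquad\omega\asymp1\ \ (p\ge2).\tag{3.1}$$

**Proposition 3.2.** *Let $k$ be sufficiently large. Let $\psi\in L^2(D)$ satisfy $\|\psi\|=1$ and $\|(k^{2s}C-1)\psi\|\le2s/k$. Then*

*(i) $\int\omega|\hat\psi|^2\lesssim k^{-1}$;*

*(ii) $\int_{|\xi|\le q}\omega|\hat\psi|^2\lesssim qk^{-2}$ for $q\ge1$;*

*(iii) $\omega(\xi)|\hat\psi(\xi)|^2\lesssim k^{-2}$ for $|\xi|\le2k$.*

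*Proof.* Write $b\psi=v+r$ with $r=1_Db\psi$. Then $v=0$ in $D$, $\|v\|\lesssim k^{2s}$ and $\|r\|\lesssim k^{-1}$. Also
$$k^{2s}\|\psi\|_{-s}^2\lesssim k^{2s}\langle C\psi,\psi\rangle\lesssim1.\tag{3.2}$$
Put
$$\psi_\alpha=\chi_\alpha\psi,\qquad z_\alpha=[b,\chi_\alpha]\psi,\qquad Y=\sum_\alpha\int\omega|\hat\psi_\alpha|^2,\qquad Z=k^{-1}+k^{2s}\|\psi\|_{-s-1/2}^2 .$$
Then
$$b\psi_\alpha=\chi_\alpha v+\chi_\alpha r+z_\alpha,\qquad\sum_\alpha z_\alpha=0,\qquad\|z_\alpha\|_{s+1/2}\lesssim k^sZ^{1/2}.\tag{3.3}$$
Let $n_\alpha(\xi)=\int e^{-iy\cdot\xi/k}\rho_\alpha(y)\,\mathrm dy$. By (2.2), $n_\alpha\psi_\alpha$ is supported in $D$, and $\bar n_\alpha(\chi_\alpha v)$ vanishes in $D$.

*Step 1: $Y\lesssim Z$.* Take an even function $\kappa\in C_c^\infty(-2,2)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-1,1]$. Write $\kappa(\zeta)=\int_0^\infty\cos(h\zeta)\tilde\kappa(h)\,\mathrm dh$ with a real Schwartz function $\tilde\kappa$. Let $c_1=1+\sup|(1-p)n_\alpha|\lesssim1$, and define the bounded multiplier
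$$A=(1-p)n_\alpha+c_1\sum_{j=1}^d\Big(\int_0^\infty e^{-ih\,\xi\cdot y_{\alpha j}/k}\tilde\kappa(h)\,\mathrm dh-1\Big).$$
Its real part is
$$\operatorname{Re}A=(1-p)\operatorname{Re}n_\alpha-c_1\sum_j\big(1-\kappa(\xi\cdot y_{\alpha j}/k)\big).$$
The sum vanishes where $b\ge0$. For $|\xi|\le c_0k$ we have $\operatorname{Re}n_\alpha\ge1/2$, so that $b\operatorname{Re}A\ge b(1-p)/2$. For $|\xi|>c_0k$ we have $\operatorname{Re}A\le-1$ and $-b\asymp1$. Hence $b\operatorname{Re}A\gtrsim\omega$ everywhere.

By (2.2), $A\psi_\alpha$ is supported in $\overline D$, apart from the contribution of $h>r_0k$, whose norm is $O(k^{-\infty})$. Thus $\langle\chi_\alpha v,A\psi_\alpha\rangle=O(k^{-\infty})$. Now (3.3) gives
$$\int\omega|\hat\psi_\alpha|^2\lesssim\operatorname{Re}\langle b\psi_\alpha,A\psi_\alpha\rangle\lesssim k^{-1}+\|z_\alpha\|_{s+1/2}\|\psi\|_{-s-1/2}\lesssim Z.$$

*Step 2: low frequencies.* Define
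$$f=\sum_\alpha(1-p)n_\alpha\psi_\alpha,\qquad u=p^{-s}f-\sum_\alpha\bar n_\alpha(\chi_\alpha v).$$
Then $f$ is supported in $D$ and $u=k^{2s}Tf$ in $D$, so $Su=k^{2s}f$. By (3.3),
$$u=\sum_\alpha\Big(\big[p^{-s}(1-p)n_\alpha-b\bar n_\alpha\big]\psi_\alpha+\bar n_\alpha(\chi_\alpha r)+(\bar n_\alpha-1)z_\alpha\Big).$$
We have $|n_\alpha-1|\lesssim\min\{1,p^{1/2}\}$. The symbol in square brackets is therefore $O(p^{1/2-s})$ for $p\le1/2$. It is $O(|1-p|)$ for $1/2\le p\le2$, and it decays rapidly in $p$ for $p\ge2$. By (3.1), its product with $p^{\varsigma/2}$ is $O(\omega^{1/2})$ for $\varsigma\in\{s-1,s\}$. For these two values we obtain
$$\|u\|_\varsigma\lesssim k^\varsigma Y^{1/2}+k^{\varsigma-1}+k^{\varsigma-s}\sum_\alpha\|z_\alpha\|_s\lesssim k^\varsigma Z^{1/2}.$$
Lemma 3.1 yields $k^{2s}\|\Pi_qf\|_{-s}^2\lesssim(q/k)Z$.

Let $1\le q\le k/2$. In $\psi-f=\sum_\alpha(1-(1-p)n_\alpha)\psi_\alpha$ the symbols are $O(q/k)$ on $|\xi|\le q$. Hence $k^{2s}\|\Pi_q(\psi-f)\|_{-s}^2\lesssim(q/k)^2Y$, and therefore
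$$k^{2s}\|\Pi_q\psi\|_{-s}^2\lesssim(q/k)Z.\tag{3.4}$$

*Step 3: proof of (i) and (ii).* Split the integral defining $Z$ into dyadic shells. Use (3.4) for frequencies below $k/4$ and (3.2) for the rest. This gives
$$Z\lesssim k^{-1}+\frac{\log k}{k}Z,$$
so $Z\lesssim k^{-1}$ for large $k$. Now (i) follows from Step 1. Statement (ii) follows from (3.4) if $q\le k/2$, and from (i) otherwise.

*Step 4: proof of (iii).* Fix $|\xi|\le2k$ and put $q=\langle\xi\rangle$. Consider the positive symbol
$$\beta=\frac b{1-p}=s\int_0^1(1-h+hp)^{-s-1}\,\mathrm dh .$$
It satisfies $-(s+1)\le\mathrm d\log\beta/\mathrm d\log p\le0$. With $\varrho=\langle\eta\rangle/q$ it follows that
$$\beta(\xi)\lesssim(1+\varrho^{2s+2})\beta(\eta),\qquad|\beta(\xi)-\beta(\eta)|\lesssim\min\{1,|\xi-\eta|/q\}\,\big(\beta(\xi)+\beta(\eta)\big).\tag{3.5}$$

Let $\phi(\eta)=\varrho^{2\lceil s\rceil}\int e^{-iy\cdot\eta/q}\rho_0(y)\,\mathrm dy$. This multiplier is bounded, satisfies $|\phi(\xi)|\ge1/2$, and enlarges supports by at most $1/q$. Put $g=(1-p)\phi\psi$, so that $\beta g=\phi v+\phi r$. Then
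$$b(\xi)\phi(\xi)\hat\psi(\xi)=\beta(\xi)\widehat{1_{D^c}g}(\xi)+\widehat{1_D\beta g}(\xi)+(2\pi)^{-d/2}\int\hat1_D(\xi-\eta)\big(\beta(\xi)-\beta(\eta)\big)\hat g(\eta)\,\mathrm d\eta .$$

Both $1_{D^c}g$ and $1_D\phi v$ are supported within distance $1/q$ of $\partial D$, in a set of volume $O(1/q)$. We use this to bound the first two terms by $L^1$ norms. For the third term, average $\|1_D(\cdot+y)-1_D\|^2\lesssim|y|$ over $|y|\le1/q$. This gives
$$\int|\hat1_D(\zeta)|^2\min\{1,|\zeta|/q\}^2\,\mathrm d\zeta\lesssim1/q .$$
The Cauchy–Schwarz inequality and (3.5) now show that
$$|b(\xi)\hat\psi(\xi)|\lesssim k^{-1}+q^{-1/2}\|(\beta(\xi)+\beta)g\|.$$

Next, $|b(\eta)|\lesssim(k/q)^s(1+\varrho^{-s})\,\omega(\eta)^{1/2}$. The symbol $\phi$ is $O(\varrho^{2s})$ for small $\varrho$ and decays rapidly for large $\varrho$. Hence (3.5) gives
$$\|(\beta(\xi)+\beta)g\|^2\lesssim(k/q)^{2s}\int\frac{\omega|\hat\psi|^2}{(1+\varrho)^2}\,\mathrm d\eta\lesssim(k/q)^{2s}qk^{-2}.$$
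In the last step we applied (ii) on dyadic balls. Thus $|b(\xi)\hat\psi(\xi)|\lesssim(k/q)^s/k$. This is (iii), because $b(\xi)+2\asymp(k/q)^{2s}$. ∎

### 3.2. Spectral windows

Fix a large integer $m_0$, with $m_0^2\ge t$ for all $\ell\in I$. For $m>m_0$ let $E_m$ project onto the span of the $\psi_j$ with $m\le\lambda_j^{-1/(2s)}<m+1$. Let $E_{m_0}$ project onto the remaining eigenfunctions, whose number is bounded. Put
$$\Lambda_m=m^{-2s},\qquad w_m(y)=(y-\Lambda_m)^2(y+\Lambda_m)^{1/s-1},\qquad W_m=E_mw_m(T)E_m .$$

**Lemma 3.3.** *We have $\operatorname{rank}E_m\lesssim m^{d-1}$, and*
$$\|W_m\|_{\mathfrak S_1}\lesssim\Lambda_mm^{\gamma-1},\qquad\|W_m\|_{\mathfrak S_{3/2}}\lesssim\Lambda_mm^{(2\gamma-5)/3},\qquad\|W_m\|_{\mathfrak S_3}\lesssim\Lambda_mm^{\gamma/3-2}.$$

*Proof.* The case $m=m_0$ is trivial. For $m>m_0$, Proposition 3.2 applies with $k=m$ to every unit vector $\psi$ in the range of $E_m$. The supremum of $|\hat\psi(\xi)|^2$ over these vectors is $\Theta(\xi)=\sum_j|\hat\psi_j(\xi)|^2$, where $j$ runs over the window. Hence $\Theta\lesssim1$ everywhere, and $\omega\Theta\lesssim m^{-2}$ on $|\xi|\le2m$. By (3.1),
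$$\Theta(\xi)\lesssim\big(1+\big||\xi|-\sqrt{m^2-t}\,\big|\big)^{-2}\qquad(|\xi|\le2m).$$
By (i), each $\hat\psi_j$ has at least half of its squared norm in this ball. Integration gives the rank bound.

Put $V_q=E_m\omega\Pi_qE_m$ for $q=1,2,4,\dots<m$, and $V_m=E_m\omega E_m$. Proposition 3.2 and the rank bound give, for all these $q$,
$$\|V_q\|\lesssim qm^{-2},\qquad\operatorname{tr}V_q\lesssim q^dm^{-2}.$$
The symbol of $w_m(T)$ is $O(\Lambda_m\omega\,(\langle\xi\rangle^{-2}+m^{-2}))$, so $0\le W_m\lesssim\Lambda_m\sum_qq^{-2}V_q$. Since $\|V_q\|_{\mathfrak S_r}\le\|V_q\|^{1-1/r}(\operatorname{tr}V_q)^{1/r}$ and $d\le3+\gamma$, we get
$$\|W_m\|_{\mathfrak S_r}\lesssim\Lambda_mm^{\gamma/r-2}\sum_qq^{2/r-1}.$$
Take $r=1,\ 3/2,\ 3$. ∎

## 4. The excess error of a single snapshot

On the whole space, a change of correlation length is an increasing function of the operator. Indeed, with $\tau=t'-t$,
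$$T'=F(T),\qquad F(y)=y(1+\tau y^{1/s})^{-s}\quad(0\le y\le t^{-s}).$$
Here $1+\tau y^{1/s}$ lies between $1$ and $t'/t$, and $\mathrm dF/\mathrm dy=(1+\tau y^{1/s})^{-s-1}$. Thus there is $c_2\in(0,1)$ with
$$c_2\le\frac{\mathrm dF}{\mathrm dy}\le c_2^{-1},\qquad\Big|\frac{\mathrm d^2F}{\mathrm dy^2}\Big|\lesssim y^{1/s-1}.\tag{4.1}$$
The eigenfunctions therefore change only because of the defect $K=C'-F(C)$.

**Lemma 4.1.** *For $m_0\le m\le n$,*
$$\|E_mKE_n\|_{\mathfrak S_1}^2\lesssim\Lambda_m\Lambda_n(mn)^{\gamma-1},\qquad\|E_mKE_n\|_{\mathfrak S_2}^2\lesssim\Lambda_m\Lambda_nm^{-5/3}n^{\gamma-2}.$$

*Proof.* Let $G$ be $F$ minus its affine interpolant at $\Lambda_m,\Lambda_n$, where we take the tangent if $m=n$. Affine functions commute with compression, so
$$E_mKE_n=E_mG(T)E_n-E_mG(C)E_n.$$
In terms of divided differences, $G(y)=(y-\Lambda_m)(y-\Lambda_n)F[\Lambda_m,\Lambda_n,y]$. Since $-1<1/s-1\le0$, the Hermite–Genocchi formula and (4.1) give
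$$|F[\Lambda_m,\Lambda_n,y]|\lesssim\max\{\Lambda_m,\Lambda_n,y\}^{1/s-1}.$$
Hence $|G|\lesssim(w_mw_n)^{1/2}$. Hölder's inequality for Schatten norms, with exponents $(2,2)$ and $(3,6)$, yields
$$\|E_mG(T)E_n\|_{\mathfrak S_1}^2\lesssim\|W_m\|_{\mathfrak S_1}\|W_n\|_{\mathfrak S_1},\qquad\|E_mG(T)E_n\|_{\mathfrak S_2}^2\lesssim\|W_m\|_{\mathfrak S_{3/2}}\|W_n\|_{\mathfrak S_3}.$$
By Lemma 3.3 these satisfy the claimed bounds. The term $E_mG(C)E_n$ vanishes unless $m=n$. In that case it has norm $O(\Lambda_mm^{-4})$ and rank $O(m^{d-1})$, so it satisfies them too. ∎

*Proof of Theorem 2.3(a).* We may assume that $N$ is large. Put $\lambda=\lambda_N$, $k=\lambda^{-1/(2s)}\asymp N^{1/d}$ and $Q=P_N-P_N'$.

We first remove the lowest modes, on which $K$ need not be small. Let $L=\sum_{m\le\delta k}E_m$, with a fixed $\delta>0$ so small that $C\ge2c_2^{-2}\lambda$ on the range of $L$. The operator $B=F(C)+LKL$ commutes with $L$ and $P_N$. On the range of $L$ it equals $LC'L\ge c_2C$, so $B-F(\lambda)\ge c_2C/2$ there. On the complement it equals $F(C)$. Hence
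$$(B-F(\lambda))(2P_N-1)\ge\tfrac12c_2|C-\lambda|,$$
and Lemma 2.6 gives $\operatorname{tr}BQ\ge c_2R_N/2$. On the other hand, $\operatorname{tr}C'Q\le0$ because $P_N'$ is optimal for $C'$. Since $C'=B+K-LKL$,
$$R_N\lesssim\sum_{m\le n,\ n>\delta k}\big|\operatorname{tr}(E_mKE_nQ)\big|.\tag{4.2}$$

Call a pair $(m,n)$ *central* if $|m-k|+|n-k|\le4$. There are boundedly many central pairs, and $\|Q\|\le1$. By Lemma 4.1 they contribute $O(\lambda k^{\gamma-1})$.

For the other pairs in (4.2), with nonempty windows, let $\Delta_{mn}$ be the minimum of $|\lambda_i-\lambda|+|\lambda_j-\lambda|$ over $i$ in window $m$ and $j$ in window $n$. By (2.1),
$$\sum\Delta_{mn}\|E_nQE_m\|_{\mathfrak S_2}^2\le2R_N .$$
These pairs therefore contribute at most $(2R_N\Sigma)^{1/2}$, where
$$\Sigma=\sum\Delta_{mn}^{-1}\|E_mKE_n\|_{\mathfrak S_2}^2 .$$
We split $\Sigma$ into two parts.

If $m\le k/2$ or $n>2k$, then $\Delta_{mn}\gtrsim\Lambda_m$. This part is at most a constant times
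$$\sum_mm^{-5/3}\sum_{n>\delta k}n^{-2s+\gamma-2}\lesssim\lambda k^{\gamma-1}.$$

If $k/2<m\le n\le2k$, then $\Delta_{mn}\gtrsim\lambda(|m-k|+|n-k|)/k$. This part is at most a constant times
$$\lambda k^{\gamma-8/3}\sum\frac1{|m-k|+|n-k|}\lesssim\lambda k^{\gamma-5/3}.$$

Altogether $R_N\lesssim\lambda k^{\gamma-1}+(R_N\lambda k^{\gamma-1})^{1/2}$, which implies $R_N\lesssim\lambda k^{\gamma-1}$. ∎

## 5. Lower bounds

### 5.1. Sharpness of the rate

*Proof of Theorem 2.3(b).* Put $k=N^{1/d}$. Suppose that $R_N=o(k^{-2s-1})$ along a sequence of $N$, for some choices of $P_N'$. We show that $S'T$ then commutes with small translations, and that this is impossible. Here $S'$ is the operator $S$ for $\ell'$.

For $w\in H^{s+1}$ the commutator $[\partial_j,S']w$ depends only on $w|_D$. By Lemma 3.1, for each fixed $q$,
$$\|\Pi_q[\partial_j,S']w\|_{-s}^2\lesssim_q\|w\|_s\|w\|_{s+1}.\tag{5.1}$$
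The commutator vanishes on $w=T'f$ with $f\in L^2(D)$. Indeed, $s\ge1$ gives $\partial_jf\in\widetilde H$, so both of its terms equal $\partial_jf$.

Every $u\in X_N(\ell')$ is the restriction of such a function $T'f$, with $\|f\|\lesssim k^{2s}\|u\|$. Interpolation between $L^2(D)$ and $H^{2s}(D)$ gives
$$\|u\|_{H^{s+1}(D)}\lesssim k^{s+1}\|u\|.\tag{5.2}$$

Fix $i$. By (2.1), $\|\psi_i-P_N'\psi_i\|^2\lesssim_iR_N$ for large $N$. By part (a), this is $O(k^{-2s-1})$ for all $N$. Apply (5.2) to the increments of $P_N'\psi_i$ along $N,\lfloor N/2\rfloor,\dots$. This gives $\|P_N'\psi_i\|_{H^{s+1}(D)}\lesssim_ik^{1/2}$.

Let $w_N$ be the Sobolev extension of $\psi_i-P_N'\psi_i$. Along our sequence, $\|w_N\|=o(k^{-s-1/2})$ and $\|w_N\|_{s+1}=O(k^{1/2})$. Interpolation gives $\|w_N\|_s=o(k^{-1/2})$. But
$$[\partial_j,S']w_N=\lambda_i^{-1}[\partial_j,S']T\psi_i$$
does not depend on $N$, so it vanishes by (5.1). Since $i$ was arbitrary, continuity gives $[\partial_j,S']Tf=0$ for all $f\in L^2(D)$.

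Now take $0\le f\in C_c^\infty(D)$ with $f\ne0$, and put $g=S'Tf$. Let $\mathsf t_y$ denote translation by $y$. We have shown that $y\mapsto\mathsf t_{-y}S'T\mathsf t_yf$ has zero derivative near $y=0$. Thus all small translates of $g$ are supported in $\overline D$, so $g$ has compact support in $D$.

The function $T'g-Tf$ vanishes in $D$. It is real analytic outside the compact set $\operatorname{supp}f\cup\operatorname{supp}g\subset D$, and every component of the complement of this set meets $D$. Hence it vanishes everywhere, that is,
$$\hat g(\xi)=\Big(\frac{t'+|\xi|^2}{t+|\xi|^2}\Big)^s\hat f(\xi).$$
Both $\hat f$ and $\hat g$ are entire. Take $\xi=(\zeta,0,\dots,0)$, continue the identity to $\operatorname{Re}\zeta>0$, and let $\zeta\to i\sqrt t$. Since $f\ge0$, the value of $\hat f$ at the limit point is positive. As $t'\ne t$, the right-hand side is unbounded, which is a contradiction. ∎

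### 5.2. High dimensions and uncertain smoothness

We now work in the setting of Theorem 2.5, with $s'=\nu'+d/2$, $t'=2\nu'/\ell'^2$ and $T'=(t'-\Delta)^{-s'}$. Good common subspaces would force $C$ and $C'$ nearly to commute. The next lemma limits how nearly they can do so.

**Lemma 5.1.** *For large $k$ there are linear maps $\Phi,\Psi$ from a Euclidean space of dimension $O(k^{d-1})$ into $L^2(D)$ such that, for every integer $j\ge0$,*
$$\|C^j\Phi\|+\|C^j\Psi\|\lesssim_jk^{-2sj},\qquad\|C'^j\Phi\|+\|C'^j\Psi\|\lesssim_jk^{-2s'j},$$
*and*
$$\|\Psi^*[C,C']\Phi\|_{\mathfrak S_2}\gtrsim k^{(d-d_c)/2-2s-2s'}.$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.5.* Suppose that $N^*(N)\le N+cN^{\vartheta/d}$ for large $N$. Take a minimal space for the index $N-\lceil cN^{\vartheta/d}\rceil$ and enlarge it to dimension $N$. Let $O_N$ be its orthogonal projection, and put $Q_N=P_N-O_N$ and $Q_N'=P_N'-O_N$. Then
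$$\operatorname{tr}CQ_N\lesssim N^{(\vartheta-2s)/d},\qquad\operatorname{tr}C'Q_N'\lesssim N^{(\vartheta-2s')/d}.\tag{5.3}$$
Both exponents are negative.

Write $C'=\int_0^{\|C'\|}P'_{N(\mu)}\,\mathrm d\mu$, where $N(\mu)$ counts the eigenvalues of $C'$ above $\mu$. Fix $\varepsilon\in(0,1)$ and put $h=k^{1-\varepsilon}$. For $\mu>h^{-2s'}$ and every $j$,
$$\|P'_{N(\mu)}\Phi\|\le\mu^{-j}\|C'^j\Phi\|\lesssim_jk^{-2s'\varepsilon j},$$
and likewise for $\Psi$. These values of $\mu$ contribute $O(k^{-\infty})$ to $\|\Psi^*[C,C']\Phi\|_{\mathfrak S_2}$.

For $\mu\le h^{-2s'}$ we have $N=N(\mu)\gtrsim h^d$. We use
$$[C,P_N']=-[C-\lambda_N,Q_N]+[C,Q_N'].$$
By (2.1), (5.3) and Lemma 5.1, the first term satisfies
$$\|\Psi^*[C-\lambda_N,Q_N]\Phi\|_{\mathfrak S_2}\lesssim(k^{-2s}+\lambda_N)^{1/2}(\operatorname{tr}CQ_N)^{1/2}\lesssim h^{\vartheta/2-2s}.$$

For the second term we integrate first. Consider an interval $J=[\frac12y^{-2s'},y^{-2s'}]$ with $y\ge h$, and the weights $a_j(\mu)=|\lambda_j'-\mu|+y^{-2s'-d}$. We have $\int_Ja_j^{-1}\,\mathrm d\mu\lesssim\log y$, uniformly in $j$. The Cauchy–Schwarz inequality, (2.1), (5.3) and $\operatorname{tr}Q_N'^2\le2N$ give
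$$\Big\|\int_JQ'_{N(\mu)}\,\mathrm d\mu\Big\|_{\mathfrak S_2}^2\lesssim\log y\int_J\sum_ja_j(\mu)\|Q'_{N(\mu)}\psi_j'\|^2\,\mathrm d\mu\lesssim y^{\vartheta-4s'}\log y.$$
Sum the square roots over dyadic intervals $J$, and use $\|C\Phi\|+\|C\Psi\|\lesssim h^{-2s}$. Together with the previous bounds, this gives
$$\|\Psi^*[C,C']\Phi\|_{\mathfrak S_2}\lesssim h^{\vartheta/2-2s-2s'}(\log h)^{1/2}.$$
For small $\varepsilon$ and large $k$ this contradicts Lemma 5.1, since $\vartheta<d-d_c$. ∎

## 6. Conclusions

In one, two and three dimensions, adapting a long KL expansion to the correlation length saves exactly one term. One offline eigenproblem provides a basis of size $N+1$ that is more accurate, at every $\ell\in I$, than the optimal $N$-term expansion. The projected field can then be sampled from a Cholesky factor of its $(N+1)\times(N+1)$ covariance matrix, with no online eigenproblem. Theorem 2.5 shows that uncertain smoothness is more expensive, as anticipated qualitatively in [9, §3.3].

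These results concern the mean square error and the Galerkin eigenvalues. They do not assert that one snapshot resolves each individual eigenfunction near the truncation index. We have not quantified how $N_0$ grows as $\underline\ell\downarrow0$, so several snapshots may still pay off at moderate $N$. It also remains open whether one extra term suffices for $d=4$, and whether a bounded number suffices for $d=5$.

## Appendix. Proofs of auxiliary results

*Proof of Lemma 3.1.* By monotonicity in $q$, it suffices to treat $q\ge q_0$ for a large constant $q_0$.

Let $X=\chi_\alpha\,y_{\alpha i}\cdot\nabla$ with $\alpha\ne0$. The transport group $e^{-hX}$ is strongly continuous on $H^{-s}$, and $C_c^\infty$ is a core for its generator. By (2.2), the group preserves $\widetilde H$ for $h\ge0$. For $f\in\widetilde H$ put
$$g=q\int_0^\infty e^{-qh}e^{-hX}f\,\mathrm dh .$$
Then $g\in\widetilde H$, $g+q^{-1}Xg=f$ and $\|g\|_{-s}\lesssim\|f\|_{-s}$.

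The operator $TX+X^*T$ has order $-2s$, so $|\operatorname{Re}\langle TXg,g\rangle|\lesssim\|g\|_{-s}^2$. Also $\|\Pi_qXg\|_{-s}\lesssim q\|Xg\|_{-s-1}\lesssim q\|g\|_{-s}$. For $q\ge q_0$ we obtain
$$\|\Pi_qf\|_{-s}^2\lesssim\|g\|_{-s}^2\lesssim\operatorname{Re}\langle Tf,g\rangle .$$

Now take $f=SXw$ with $w\in H^{s+1}$. Since $g\in\widetilde H$, we have $\langle Tf,g\rangle=\langle w,X^*g\rangle$. Since $Xg=q(f-g)$ and $X+X^*$ has order zero, $\|X^*g\|_{-s}\lesssim q\|f\|_{-s}\lesssim q\|w\|_{s+1}$. Hence
$$\|\Pi_qSXw\|_{-s}^2\lesssim q\|w\|_s\|w\|_{s+1}.$$
On $D$, each $\partial_j$ is a linear combination of the fields $X$ with constant coefficients. The same bound therefore holds for $S\partial_jw$.

Finally, write $u=U-\sum_j\partial_j(\partial_jU)$ with $U=(1-\Delta)^{-1}u$. Apply the last bound to $w=\partial_jU$, and use $\|SU\|_{-s}^2\lesssim\|u\|_{s-2}^2\le\|u\|_{s-1}\|u\|_s$. ∎

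*Proof of Lemma 5.1.* Let $M_s(z)$ be the compression to $L^2(0,\infty)$ of the one-dimensional multiplier $(z+\zeta^2)^{-s}$. These operators are simultaneously unitarily equivalent to Toeplitz operators. By Brown and Halmos [4], two Toeplitz operators with real nonconstant symbols commute only if one symbol is an affine function of the other.

Put $s''=s'$ if $s'\ne s$, and $s''=s+1$ otherwise. We can then choose $f,g\in C_c^\infty(0,\infty)$ with
$$\langle[M_s(1),M_{s''}(1)]f,g\rangle\ne0.\tag{A.1}$$

Write $x=(\tilde x,x_d)$. Fix $\chi\in C_c^\infty((0,1)^{d-1})$ with $\|\chi\|=1$, and a small $\delta>0$. Let $\eta_n$ run through the points of $2\pi\mathbb Z^{d-1}$ with $k\le|\eta_n|\le(1+\delta)k$. Their number is of exact order $k^{d-1}$. Define
$$f_n(x)=\chi(\tilde x)e^{i\eta_n\cdot\tilde x}k^{1/2}f(kx_d),$$
and define $g_n$ in the same way from $g$. Let $\Phi$ and $\Psi$ map the $n$-th unit vector to $f_n$ and $g_n$. Both maps are uniformly bounded, by Parseval's identity.

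Let $\mathcal W$ be any fixed product of factors $C$ and $C'$. Let $\mathcal W_+$ be the same product with $D$ replaced by $\{x_d>0\}$. Take the Fourier transform in $\tilde x$, with dual variable $\eta$, and rescale $x_d$ by $k$. The factors of $\mathcal W_+$ become
$$k^{-2s}M_s(z),\qquad k^{-2s'}M_{s'}(z+\tau k^{-2}),\qquad z=(t+|\eta|^2)/k^2,\quad\tau=t'-t .$$
For $k/2\le|\eta|\le3k$, the operators $M_s$, $M_{s'}$ and all their derivatives with respect to $\eta/k$ are uniformly bounded. This holds on $L^2(0,\infty)$ and, by the exponential decay of their kernels, on $L^2((0,\infty),e^{x/2}\mathrm dx)$.

Expand the product in a Taylor polynomial about $\eta_n$. Since $\hat\chi$ is a Schwartz function, the remainder of order $j$ contributes $O(k^{-j})$ to $\mathcal W_+f_n$ in $L^2$. The polynomial part is a differential operator in $\tilde x$, so it preserves the support in $\tilde x$. By the weighted bound, its contribution on $x_d>1$ is exponentially small. Thus $\|1_{D^c}\mathcal W_+f_n\|=O(k^{-\infty})$. Induction on the number of factors gives
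$$\mathcal Wf_n=\mathcal W_+f_n+O(k^{-\infty}),$$
uniformly in $n$, and likewise for $g_n$.

Up to errors $O(k^{-\infty})$, the ranges of $\Phi$ and $\Psi$ contain only frequencies $|\eta|\ge k/2$. As $\|M_s(z)\|\le z^{-s}$, the upper bounds of the lemma follow. Moreover,
$$\langle[C,C']f_n,g_n\rangle=k^{-2s-2s'}\int|\hat\chi(\eta-\eta_n)|^2\big\langle[M_s(z),M_{s'}(z+\tau k^{-2})]f,g\big\rangle\,\mathrm d\eta+O(k^{-\infty}).$$
If $s=s'$, then $\tau\ne0$, and for $z$ near $1$ the commutator in the integral equals
$$-s\tau k^{-2}[M_s(z),M_{s+1}(z)]+O(k^{-4}).$$
In either case, (A.1) and continuity in $z$ show that, for small $\delta$ and large $k$,
$$|\langle[C,C']f_n,g_n\rangle|\gtrsim k^{-2s-2s'-(d_c-1)/2}.$$
These numbers are the diagonal entries of $\Psi^*[C,C']\Phi$. Summing their squares proves the lower bound. ∎
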